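# On-line Learning of Arbitrary Probability Distributions: Consistency and Local Equivalence to Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the field theoretical on-line rule that keeps only a log-density and adds to it one exact Green's function per example. The examples are drawn independently from an arbitrary probability measure on the $D$-dimensional torus, and the action contains derivatives of any integer order $\alpha>D/2$. We prove that the rule converges weakly to every measure, and in $L^1$ to every density. So do the batch estimate and the Bayesian posterior. At each Lebesgue point of positive density, the on-line, batch and Bayes estimates from $N$ examples differ by $O(N^{-1+D/2\alpha})$, which is the square of their common Gaussian fluctuation. Nothing is assumed about the source away from that point.

---

Inferring a function from examples can be treated as a field theory in which the examples act as sources. Bialek, Callan and Strong [1] did this for the batch learning of a probability density. They found that a smoothness prior on the log-density selects a bin size, which shrinks where examples accumulate.

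Aida [2] took the number of examples as a renormalization scale and obtained an on-line rule, which uses each example once. He argued that the rule is optimal, as the best on-line rules are in regular parametric models [3], and that it needs no prior knowledge of the source. His argument is a formal expansion around the logarithm of the true density.

What remains of these claims when there is nothing to expand around? A source may have gaps, atoms, a singular part or infinite entropy. The rule is nonlinear and cannot return to old examples. For $\alpha\ge2$ its field equation has no maximum principle, so a singularity in one place might spoil the hypothesis elsewhere.

In this letter we prove that the rule, taken with its exact Green's function, is consistent for every source on the torus. We also prove that it matches batch and Bayesian learning at every Lebesgue point of positive density. The three learners satisfy exact field equations of one form, and we control these by a recursion from the size of the system down to the bin size.

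Let $x_1,x_2,\dots$ be independent samples from a Borel probability measure $\mu$ on the unit torus $\mathbb T$ of dimension $D$, and let $\nu_N=\sum_{i\le N}\delta_{x_i}$. We fix an integer $\alpha>D/2$ and put

$$L=(-\Delta)^\alpha,\qquad \|\psi\|_\alpha^2=\int|\partial^\alpha\psi|^2,\qquad \theta=\frac{D}{2\alpha}<1. \tag{1}$$

Here $\partial^\alpha$ is the tensor of all derivatives of order $\alpha$.

The prior of Refs. [1,2], with unit length scale and no potential, is the law of $Q=e^w/\int e^w$. The field $w$ is centred Gaussian, with $\int w=0$ and covariance $L^{-1}$. In statistics this is called a logistic Gaussian process [4]. The posterior reweights the prior by $Q(x_1)\cdots Q(x_N)$. We write $\langle\cdot\rangle$ for the posterior average and $Q_N^{\rm B}=\langle Q\rangle$ for the *Bayes estimate*.

The *batch estimate* is the classical solution $Q_N^{\rm cl}=e^{U}/N$. Following Silverman [5], we take $U\in H^\alpha$ to minimize the strictly convex and coercive action $\frac12\|U\|_\alpha^2+\int e^U-\int U\,d\nu_N$. Thus

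$$LU+e^U=\nu_N. \tag{2}$$

Let $\bar Q_N$ be the nonrandom density obtained in the same way from $N\mu$ in place of $\nu_N$.

For the *on-line estimate*, fix $\kappa\ge0$ and let $\Phi(u)=e^u+\kappa e^{\theta u}$. Starting from $U_0=0$, set

$$U_{N+1}=U_N+G_N(\cdot,x_{N+1}),\qquad G_N=\big(L+\Phi'(U_N)\big)^{-1},\qquad Q_N=e^{U_N}/N. \tag{3}$$

This is the linear response of the equation $LU+\Phi(U)=\nu_N$ to one more example. In the notation of Ref. [2], $U=-\phi+\log(i\hat\lambda)$ and $\kappa=\theta k_N(i\hat\lambda)^{-\theta}$. The running $k_N\propto N^\theta$, together with $i\hat\lambda\sim N$, makes $\kappa$ asymptotically constant.

Our version differs from Ref. [2] in three ways. We hold $\kappa$ exactly constant, we divide by $N$ to read off $Q_N$, and we use the exact Green's function instead of its constant-coefficient approximation. The mass of $Q_N$ need not equal one, but it tends to one.

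Let $f$ be the density of the absolutely continuous part of $\mu$, and let $B_r=[-r,r)^D$. We call $x$ a *regular point* if $0<f(x)<\infty$ and

$$|\mu-f(x)\,dy|\,(x+B_r)=o(r^D)\qquad(r\to0). \tag{4}$$

By Lebesgue's theorem, almost every point of $\{f>0\}$ is regular. At such a point we define

$$q=Nf(x),\qquad \xi=q^{-1/2\alpha},\qquad n=q\,\xi^D=q^{1-\theta}. \tag{5}$$

Thus $\xi$ is the local bin size and $n$ is the number of examples in a bin. The following theorems hold for every $\mu$, every integer $\alpha>D/2$ and every $\kappa\ge0$.

**Theorem 1.** *With probability one:*

*(a) $Q_N$, $Q_N^{\rm cl}$ and $Q_N^{\rm B}$ converge weakly to $\mu$, and the posterior probability of each weak neighbourhood of $\mu$ tends to one.*

*(b) All three converge to $f(x)$ at every regular point $x$.*

*(c) If $\mu$ has a density, all three converge to it in $L^1$, and $\langle\int|Q-f|\rangle\to0$.*

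**Theorem 2.** *With probability one, at every regular point $x$,*

$$\log Q_N(x)=\log Q_N^{\rm cl}(x)+O(1/n)=\log Q_N^{\rm B}(x)+O(1/n). \tag{6}$$

*The implied constants may depend on $x$ and on the sequence of examples.*

**Theorem 3.** *Let $x$ be a regular point. Then $\bar Q_N(x)\to f(x)$, and*

$$\sqrt n\,\log\frac{Q_N(x)}{\bar Q_N(x)}\ \Rightarrow\ \mathcal N(0,v),\qquad v=\int\frac{d^Dk}{(2\pi)^D}\,\frac1{(1+|k|^{2\alpha})^2}. \tag{7}$$

*The same holds for $Q_N^{\rm cl}$ and $Q_N^{\rm B}$. Suppose in addition that $|\mu-P\,dy|(x+B_r)=O(r^{D+\beta})$ for a polynomial $P$ and some $0<\beta\le2\alpha$. Then $\bar Q_N(x)-f(x)=O(N^{-\beta/2\alpha})$.*

For $\beta=\alpha-D/2$, the on-line error at $x$ is therefore $O(N^{-\beta/(2\beta+D)})$ in probability. This is the minimax exponent for batch estimation at that smoothness [6].

We begin the proofs with the field equations. The letter $C$ denotes constants that do not depend on the number of examples or on the length scale. Functions are identified with measures, so that $V(I)=\int_IV$. Since $\alpha-D/2\ge1/2$, Sobolev's inequality gives

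$$|\psi(y)-\psi(y')|\le C\|\psi\|_\alpha|y-y'|^{1/2}. \tag{8}$$

For $V\ge0$ put $\mathcal E_V(\psi)=\|\psi\|_\alpha^2+\int V\psi^2$. Let $y$ lie in a cube $I$ of side $r$. Averaging over $y'\in I$ with weight $V$, we get

$$\psi(y)^2\le\big(Cr+2/V(I)\big)\,\mathcal E_V(\psi). \tag{9}$$

We will show that, for $N\ge3$, each learner has a field $U\in H^\alpha$ with

$$LU+\Lambda=m,\qquad m\ge\nu_N,\qquad m(\mathbb T)\le CN,\qquad e^U\le\Lambda\le C(e^U+e^{\theta U}). \tag{10}$$

For the batch learner this is Eq. (2).

For the Bayesian learner, let $T$ be an independent Gamma$(N,1)$ variable and put $W=\log(TQ)$. Write $W=c+w$ with $c$ constant. The law of $W$ has density proportional to $\exp(\int W\,d\nu_N-\int e^W)$ with respect to $dc$ times the prior of $w$. Set

$$U=\langle W\rangle,\qquad Y=W-U,\qquad \Lambda=\langle e^W\rangle=NQ_N^{\rm B}.$$

Integration by parts along each Fourier mode gives $LU+\Lambda=\nu_N$. Finite measures belong to $H^{-\alpha}$, so $U\in H^\alpha$.

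We use three standard facts about a probability density $e^{-S}$ in finite dimensions, with $S$ smooth and $S''>0$ [7].

1. A $C^1$ function $g$ of finite variance satisfies the Brascamp–Lieb inequality ${\rm Var}\,g\le\langle\nabla g\cdot(S'')^{-1}\nabla g\rangle$.
2. If $S''\ge1$ and $g$ has Lipschitz constant $\ell$, then $\langle e^{g-\langle g\rangle}\rangle\le e^{\ell^2/2}$.
3. If $g$ is affine and centred, then $\langle g^4\rangle\le C\langle g^2\rangle^2$ with an absolute constant.

We apply them with finitely many Fourier modes and pass to the limit. This is allowed because the Fourier series of $w$ converges uniformly almost surely, and the supremum of its partial sums has all exponential moments [7].

The posterior of $w$ is a log-concave reweighting of the prior, and $\log Q(y)$ is Lipschitz for $\|\cdot\|_\alpha$. Fact 2 and the moments of $T$ give the first bound below. The Hessian of the action of $W$ is $\mathcal E_{e^W}$, so fact 1 gives the second:

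$$\langle e^{2|Y(y)|}\rangle\le C,\qquad \langle Y(y)^2\rangle\le\Big\langle\sup_\psi\frac{\psi(y)^2}{\mathcal E_{e^W}(\psi)}\Big\rangle. \tag{11}$$

Since $\Lambda=e^U\langle e^Y\rangle$, we have $e^U\le\Lambda\le Ce^U$. Thus (10) holds with $m=\nu_N$. The Cauchy–Schwarz inequality and fact 3 also give

$$0\le\Lambda e^{-U}-1\le\tfrac12\langle Y^2e^{|Y|}\rangle\le C\langle Y^2\rangle. \tag{12}$$

For the on-line learner, write $V_j=\Phi'(U_j)$ and $\Gamma_j=G_j(\cdot,x_{j+1})$. The remainder $R_j=\Phi(U_j+\Gamma_j)-\Phi(U_j)-V_j\Gamma_j$ is nonnegative, by convexity. Summing the updates gives

$$LU_N+\Phi(U_N)=\nu_N+\rho_N,\qquad \rho_N=\Phi(0)+\sum_{j<N}R_j. \tag{13}$$

So the on-line field exactly solves a batch problem, in which a positive measure $\rho_N$ of *spurious examples* has been added to the data.

Since $\Phi'\ge\theta\Phi$, Eq. (13) gives $V_j(\mathbb T)\ge\theta$. Put $g_j=\Gamma_j(x_{j+1})=\mathcal E_{V_j}(\Gamma_j)$. By (9), $\sup\Gamma_j^2\le Cg_j$, so both $g_j$ and $\sup|\Gamma_j|$ are bounded. As $\Phi''(u+s)\le e^{|s|}\Phi'(u)$, we obtain

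$$R_j\le CV_j\Gamma_j^2,\qquad R_j(\mathbb T)\le Cg_j\le C. \tag{14}$$

Hence (10) holds with $\Lambda=\Phi(U_N)$ and $m=\nu_N+\rho_N$.

**Lemma 1.** *Every solution of (10) satisfies*

$$\|U\|_\alpha^2+\int|U|\,dm\le CN\log N,\qquad e^U\le N^C,\qquad |U|\le CN. \tag{15}$$

*Proof.* Integrating (10) gives $\int e^U\le CN$. By (8), $U\ge\sup U-1$ on a ball of radius $C^{-1}(1+\|U\|_\alpha)^{-2}$. Therefore $\sup U\le C\log(N+\|U\|_\alpha)$. Now test (10) with $U$, and use $\Lambda U\ge-C$:

$$\|U\|_\alpha^2+\int|U|\,dm\le2\int U^+dm+C\le CN\log(N+\|U\|_\alpha).$$

The first two bounds follow. Since $m(\mathbb T)\ge N$, we have $\inf|U|\le C\log N$, and (8) gives the third. ∎

We can now prove Theorem 1(a). For smooth $\psi$, Lemma 1 gives

$$\int\psi\Lambda=\int\psi\,dm+O\big(\sqrt{N\log N}\big). \tag{16}$$

As $\nu_N/N\to\mu$ almost surely, this settles the batch and Bayes estimates. Fact 1 gives ${\rm Var}\int\psi e^W\le\langle\int\psi^2e^W\rangle\le CN$. Since $T/N\to1$ in probability, the posterior concentrates as well.

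For the on-line estimate we have $\int e^{\theta U_N}\le CN^\theta$, so it suffices to show that $\rho_N(\mathbb T)=o(N)$. Divide $\mathbb T$ into cubes $I$ of a small side $r$, and let $I'$ be the concentric cube of side $3r$. Using a cutoff function in (16), we find

$$V_j(I')\ge\theta\,\nu_j(I)-C_r\sqrt{N\log N}\qquad(j\le N).$$

Apart from the first $O_r(\sqrt{N\log N})$ examples in each cube, an example $x_{j+1}\in I$ therefore finds $V_j(I')\ge1/r$. For it, (9) gives $g_j\le Cr$. By (14), $\limsup\rho_N(\mathbb T)/N\le Cr$, and $r$ is arbitrary. This proves Theorem 1(a).

Next we turn to the local analysis. We fix a regular point and move it to the origin. Until the proof of Theorem 3, we use only one property of the data: for every half-open cube $I\subset\mathbb R^D$ with sides parallel to the axes,

$$\frac{\nu_N(rI)}{q\,r^D|I|}\to1\qquad\text{as }r\to0\text{ with }r\ge\xi. \tag{17}$$

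Almost surely this holds at all regular points at once. To see it, take the boxes with corners in $N^{-1}\mathbb Z^D$ whose $N\mu$-measure is at least $N^{(1-\theta)/2}$. There are at most $N^{2D}$ of them. By Chernoff's bound and the Borel–Cantelli lemma, $\nu_N/N\mu\to1$ uniformly on these boxes. Since $N\xi\to\infty$, the cube $rI$ lies between two grid boxes of asymptotically equal volume. Then (4) gives (17).

The measure $N\mu$ also satisfies (17). So everything proved for the batch field holds for the field of $\bar Q_N$.

It is convenient to label a length $r$ by $t=(r/\xi)^{2\alpha}=qr^{2\alpha}$. Then

$$qr^D=n\,t^\theta,\qquad r^{2\alpha-D}=t^{1-\theta}/n.$$

A statement holds *for $N^a\ll t\ll N$* if it holds whenever $t/N^a$ and $N/t$ are both large enough. The symbol $o(t)$ refers to the same limit. The *$J$-cells* of $B_r$ are its $J^D$ congruent subcubes.

We need two inequalities on $B_1$. Let $\|\cdot\|$ be the norm of $L^2(B_1)$, and put $[\psi]=\sup_{B_1}|\psi|+\sum_{i<\alpha}\|\partial^i\psi\|$. For every $\delta>0$ there are $J$ and $C_\delta$ such that

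$$[\psi]\le\delta\|\partial^\alpha\psi\|+C_\delta\max_c\inf_c|\psi|, \tag{18}$$

where $c$ runs over the $J$-cells. Indeed, interpolation gives $[\psi]\le\frac\delta2\|\partial^\alpha\psi\|+C'_\delta\sup|\psi|$. The embedding $H^\alpha(B_1)\subset C^{1/2}$ gives

$$\sup|\psi|\le\max_c\inf_c|\psi|+CJ^{-1/2}\big(\|\partial^\alpha\psi\|+\sup|\psi|\big),$$

and we take $J$ large.

For the second inequality, fix a smooth $0\le\eta\le1$ that is supported in the interior of $B_1$ and equals one on $B_{1/2}$. Leibniz's rule gives

$$\int\partial^\alpha\psi\cdot\partial^\alpha(\eta\psi)\ge\int_{B_{1/2}}|\partial^\alpha\psi|^2-C_0\|\partial^\alpha\psi\|\,[\psi]. \tag{19}$$

The next lemma is the main nonlinear step. It shows that distant singularities cannot empty the hypothesis near a regular point.

**Lemma 2.** *Let $U$ solve (10) for each large $N$, and put $h=U-\log q$. Suppose that, for some $a\in[0,\theta]$,*

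$$m(B_r)\le C(qr^D+nN^a)\qquad(r\le1/2). \tag{20}$$

*Then, for any fixed $J$ and for $N^a\ll t\ll N$,*

$$\Lambda(c)\ge\tfrac14q|c|\ \text{ for all $J$-cells $c$ of }B_r,\qquad \sup_{B_r}|h|=o(t),\qquad \sup_{B_r}e^h\le t^C. \tag{21}$$

*Proof.* Rescale by $H(z)=h(rz)/t$, $\tilde\Lambda(z)=\Lambda(rz)/q$ and $\tilde m(I)=m(rI)/(qr^D)$. Then $LH+\tilde\Lambda=\tilde m$. By (10) and (20), in the range considered,

$$\tilde\Lambda\ge e^{tH},\qquad \tilde\Lambda H\ge-C/t,\qquad \tilde m(B_1)\le Ct^{1-\theta}.$$

We follow the dimensionless energy

$$A(r)=\|\partial^\alpha H\|^2+\int_{B_1}|H|\,d\tilde m=\frac{1}{q^2r^{2\alpha+D}}\Big(\int_{B_r}|\partial^\alpha h|^2+\int_{B_r}|h|\,dm\Big).$$

Choose $\delta$ with $2^{2\alpha+D}C_0\delta\le1/4$. By (17) and $m\ge\nu_N$, each cell occurring in (18) has $\tilde m(c)\ge|c|/2$. Hence

$$[H]\le\delta\sqrt{A(r)}+CA(r). \tag{22}$$

Suppose that $A(r)\le1$. Then $tH$ has Hölder-$\frac12$ constant at most $Ct$. Test the equation with a cutoff that equals one on a neighbourhood of ${\rm supp}\,\eta$. The integral of $e^{tH}$ over that neighbourhood is then at most $\tilde m(B_1)+C\le Ct$. As in Lemma 1, it follows that

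$$tH\le C\log t\quad\text{on }{\rm supp}\,\eta. \tag{23}$$

Now test the equation with $\eta H$, and write $H=2H^+-|H|$ in the source term. Equations (19), (22) and (23) give

$$2^{-2\alpha-D}A(r/2)\le C_0\delta A(r)+CA(r)^{3/2}+Ct^{-\theta}\log t.$$

So there is $\epsilon_0>0$ such that

$$A(r)\le\epsilon_0\quad\Longrightarrow\quad A(r/2)\le\tfrac12A(r)+Ct^{-\theta}\log t. \tag{24}$$

Given $\epsilon\le\epsilon_0$, choose $t_0$ and $r_0$ so that (24) holds, with last term at most $\epsilon/2$, for $t\ge t_0N^a$ and $r\le r_0$. On $[r_0/2,r_0]$, Lemma 1 gives $A=O(N^{-1}\log N)$. For large $N$, induction on halvings then gives $A\le\epsilon$ in the whole range. Thus $A=o(1)$.

The second claim in (21) now follows from (22). The third is (23) at the scale $2r$. For the first, let $c$ be a cell of $B_1$. Take a cutoff $0\le\chi\le1$ that is supported in $c$ and equals one on a cube of volume $|c|/2$. Then

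$$\tilde\Lambda(c)\ge\int\chi\,d\tilde m-C\sqrt{A}\ge|c|/2-o(1).\qquad∎$$

By (17), $\nu_N(B_r)\le Cqr^D$ for $r\ge\xi$. So Lemma 2 applies with $a=0$ to the batch and Bayes fields. For the on-line field we know (20) so far only with $a=\theta$.

The mass found in (21) screens distant perturbations. For a signed measure $\sigma$, define

$$\|\sigma\|_{*,r}=r^{2\alpha-D}\sup_\psi\Big|\int\psi(y/r)\,\sigma(dy)\Big|\le Cr^{2\alpha-D}|\sigma|(B_r), \tag{25}$$

where $\psi$ runs over the unit ball of $H_0^\alpha(B_1)$.

**Lemma 3.** *For every $p>0$ there are $J$, $\omega$ and $C$ with the following property. Let $(L+V)u=\sigma$, with $u\in H^\alpha$ and $V\ge0$ continuous. Suppose that $V(c)\ge\omega r^{D-2\alpha}$ for all $J$-cells of $B_r$ and all $r\in[s,r_0]$, where $r_0\le1/4$. Put $E(r)^2=r^{2\alpha-D}\int_{B_r}(|\partial^\alpha u|^2+Vu^2)$. Then, for $r\in[s,r_0]$,*

$$\sup_{B_r}|u|\le E(r)\le C\Big(\frac r{r_0}\Big)^pE(r_0)+C\sup_{r\le r'\le r_0}\Big(\frac r{r'}\Big)^p\|\sigma\|_{*,r'}. \tag{26}$$

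*Proof.* Let $\psi(z)=u(rz)$. Then $\|\partial^\alpha\psi\|\le E(r)$, and $\inf_c|\psi|\le E(r)/\sqrt\omega$ on each cell. Given $\delta\le1/2$, take $J$ from (18) and put $\omega=(C_\delta/\delta)^2$. Then $[\psi]\le2\delta E(r)$, which proves the first inequality.

Testing the rescaled equation with $\eta\psi$ and using (19), we get

$$E(r/2)^2\le2C_0\delta E(r)^2+C\|\sigma\|_{*,r}E(r).$$

For small $\delta$ this implies $E(r/2)\le2^{-p-1}E(r)+C\|\sigma\|_{*,r}$. Iterate, and note that $E$ is nondecreasing. ∎

**Lemma 4.** *Let $U$ be the batch field of $\nu=\nu_N$ or of $\nu=N\mu$. Let $U'$ satisfy $\|U'\|_\alpha+\sup|U'|\le CN$ and $e^{U'}\le N^C$, and put $\sigma=LU'+e^{U'}-\nu$. Suppose that, for $1\ll t\ll N$,*

$$\sup_{B_r}|U'-\log q|=o(t),\qquad \|\sigma\|_{*,r}\le\epsilon_Nt^b,$$

*where $b$ is fixed. Then, for large $N$,*

$$\sup_{B_r}|U'-U|\le C(\epsilon_N+N^{-1})\,t^C\qquad(\xi\le r\le1/2). \tag{27}$$

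*Proof.* The difference $u=U'-U$ solves $(L+V)u=\sigma$, with

$$V=e^U\int_0^1e^{\tau u}d\tau\ge\frac{e^U}{1+|u|}.$$

By (21), a $J$-cell of $B_r$ has $\int_ce^U\ge\frac14(2/J)^D\,t\,r^{D-2\alpha}$, while $1+\sup_{B_r}|u|=o(t)$. So Lemma 3 applies for any $p$, with $s$ a large multiple of $\xi$ and $r_0$ small and fixed.

The global bounds give $E(r_0)\le N^{C_1}$, where $C_1$ does not depend on $p$. Taking $p\ge2\alpha\max(b,C_1+1)$ proves (27) on $[s,r_0]$. For $r<s$, use the bound at $s$. For $r>r_0$, use $|u|\le CN$ and $t\ge N/C$. ∎

As a first application, take $U'=\log q$, so that $\sigma=q\,dy-\nu$. The test functions in (25) are bounded and equicontinuous. By (17), $\|\sigma\|_{*,r}/t$ is therefore bounded for $r\ge\xi$, and it tends to zero with $r$. Hence $\|\sigma\|_{*,r}\le\epsilon_Nt^2$ with $\epsilon_N\to0$. Lemma 4 gives

$$Q_N^{\rm cl}\to f(0),\qquad \bar Q_N\to f(0),\qquad\text{uniformly on $B_{\lambda\xi}$ for each fixed }\lambda. \tag{28}$$

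We now compare the Bayes field $U=\langle W\rangle$ with the batch field. Let $1\ll t\ll N$ and $y\in B_r$. Rescaling (18) with $\delta=1$ gives

$$\sup_\psi\frac{\psi(y)^2}{\mathcal E_{e^W}(\psi)}\le Cr^{2\alpha-D}+C\sum_c\Big(\int_ce^W\Big)^{-1}.$$

By Jensen's inequality, $(\int_ce^W)^{-1}\le(\int_ce^U)^{-2}\int_ce^{U-Y}$. By (11), (21) and $\Lambda\le Ce^U$, its average is at most $C/(qr^D)\le Cr^{2\alpha-D}$. So (11) and (12) give

$$\langle Y^2\rangle\le Ct/n,\qquad 0\le\Lambda e^{-U}-1\le Ct/n\qquad\text{on }B_r. \tag{29}$$

Use the Bayes field as $U'$ in Lemma 4. Its source is $\sigma=e^U-\Lambda$. By (21) and (29), $|\sigma|(B_r)\le Ct^C$, so (25) allows $\epsilon_N=C/n$. Together with (29) at the origin, this proves

$$\log Q_N^{\rm B}(0)=\log Q_N^{\rm cl}(0)+O(1/n). \tag{30}$$

The on-line field needs one more argument. Screening limits the number of spurious examples near the origin, but Lemma 2 needs such a limit in order to establish screening. We therefore improve the two bounds in turn.

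**Lemma 5.** *The on-line field satisfies (20) with $a=0$. Moreover, $\rho_N(B_r)\le Ct$ for $\xi\le r\le1/2$.*

*Proof.* Assume (20) for some $a\in[0,\theta]$. Since $V_j\ge\theta\Phi(U_j)$, Lemma 2 allows us to apply Lemma 3, with $p=2\alpha$, to the equation $(L+V_j)\Gamma_j=\delta_{x_{j+1}}$. This works for all $j\ge j_0$, on the range $s_j\le r\le r_0$. Here $s_j$ is defined by $jf(0)s_j^{2\alpha}=t_0j^a$, and $j_0$, $r_0$ and $t_0\ge1$ are fixed.

We have $E(r_0)^2\le g_j\le C$. Also, $\|\delta_{x_{j+1}}\|_{*,r'}$ is at most $Cr'^{\,2\alpha-D}$, and it vanishes unless $x_{j+1}\in B_{r'}$. So (26) gives

$$E(r)\le Cr^{2\alpha}\,(r+|x_{j+1}|)^{-D}.$$

Group the steps into blocks $M\le j<2M$, with $M=j_0,2j_0,4j_0,\dots$. For $r\ge s_M$ we have $\nu_{2M}(B_r)\le CMr^D$. Summing over dyadic shells gives $\sum_{j<2M}(r+|x_{j+1}|)^{-2D}\le CMr^{-D}$. With (14), we obtain for each block and for $s_M\le r\le r_0$

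$$\sum_jR_j(B_r)\le CMr^{2\alpha},\qquad \sum_j\sup_{B_r}\Gamma_j^2\le CMr^{4\alpha-D}. \tag{31}$$

Suppose first that $a>0$. Summing the first bound over the blocks gives

$$\rho_N(B_r)\le C+C\sum_{M\le N}M\max(r,s_M)^{2\alpha}\le C(t+N^a).$$

For $r>r_0$ the same bound follows from (14). Since $t\le qr^D$, we have proved (20) with $a$ replaced by $\max(0,\,a-(1-\theta))$. Starting from $a=\theta$, we reach $a=0$ in finitely many rounds.

Now take $a=0$, so that $Ms_M^{2\alpha}$ is constant, and let $\xi\le r\le r_0$. By (31), the blocks with $s_M\le r$ contribute at most $Ct$ to $\rho_N(B_r)$. In a block with $s_M>r$, Eq. (21) gives $V_j\le CM$ on $B_{s_M}$. By (14) and the second bound in (31), such a block contributes at most

$$Cr^DM^2s_M^{4\alpha-D}\le C(r/s_M)^D.$$

These terms form a geometric series with a bounded sum. The steps $j<j_0$ contribute at most $C$, and the case $r>r_0$ again follows from (14). ∎

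We apply Lemma 4 with $U'=U_N$ and $\nu=\nu_N$. By (13), the source is $\sigma=\rho_N-\kappa e^{\theta U_N}$. Lemma 5, Eq. (21) and the identity $q^\theta r^D=t^\theta$ give $|\sigma|(B_r)\le Ct^C$ for $1\ll t\ll N$. So we may again take $\epsilon_N=C/n$. Together with (30), this proves Theorem 2. With (28), it proves Theorem 1(b).

If $\mu$ has a density, dominated convergence gives $\int(f-Q_N)^+\to0$. Since $\int Q_N\to1$, it follows that $\int|Q_N-f|\to0$. The same argument covers the other two estimates.

For the posterior, (28)–(30) show that $Q(x)=e^{W(x)}/T$ tends to $f(x)$ in posterior probability at each regular point. Hence

$$\Big\langle\int|Q-f|\Big\rangle=2\int\big\langle(f-Q)^+\big\rangle\to0.$$

This completes the proof of Theorem 1.

It remains to evaluate the statistical error. By Theorem 2 it is enough to treat the batch estimate. Let $u=\log(Q_N^{\rm cl}/\bar Q_N)$ and $\sigma=\nu_N-N\mu$.

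The quantity (25) is a norm in a Hilbert space, and $\sigma$ is a sum of independent centred terms. For $r\ge\xi$ we therefore have

$$\mathbb E\|\sigma\|_{*,r}^2\le Cr^{4\alpha-2D}N\mu(B_r)\le Ct^2/n.$$

Also, $\|\sigma\|_{*,r}\le C\|\sigma\|_{*,r'}$ when $r\le r'\le2r$. Summing over dyadic scales shows that $\epsilon_N=\sup_{\xi\le r\le1/4}t^{-2}\|\sigma\|_{*,r}$ is $O(n^{-1/2})$ in probability. Lemma 4 bounds $u$ with this $\epsilon_N$ and with almost surely finite constants.

Let

$$K(z)=\int\frac{d^Dk}{(2\pi)^D}\frac{e^{ik\cdot z}}{1+|k|^{2\alpha}},\qquad K_N(y)=\sum_{l\in\mathbb Z^D}K\Big(\frac{y+l}{\xi}\Big).$$

The function $K$ is continuous and decays faster than any power. The Green's function of $L+q$ is $K_N/n$. With $V$ as in Lemma 4, we have $(L+q)u=\sigma+(q-V)u$, and so

$$u(0)=\frac1n\int K_N\,d\sigma+\xi^{-D}\int K_N\,(1-V/q)\,u\,dy. \tag{32}$$

In the variable $z=y/\xi$, Eq. (28) shows that $V/q\to1$ locally uniformly. Equations (15) and (21) bound $V/q$ by a polynomial in $|z|$. By (27) and dominated convergence, the last term of (32) is $o(n^{-1/2})$ in probability.

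The first term, multiplied by $\sqrt n$, is a sum of independent centred variables bounded by $Cn^{-1/2}$. By (4), $\int K_N^2\,d\mu\sim f(0)\xi^D\int K^2$ and $\int K_N\,d\mu=O(\xi^D)$. The variance of the sum thus tends to $\int K^2=v$. Lindeberg's theorem gives (7).

For the bias, apply Lemma 4 with $\nu=N\mu$ and $U'=\log(N\tilde P)$. Here $\tilde P$ is smooth and positive on $\mathbb T$, and equals $P$ near the origin, where $P(0)=f(0)$. The source is $\sigma=L\log\tilde P+N(\tilde P\,dy-\mu)$, so

$$\|\sigma\|_{*,r}\le C(r^{2\alpha}+t\,r^\beta)\le C\xi^\beta t^2.$$

Then (27) gives $\log\bar Q_N(0)-\log f(0)=O(\xi^\beta)$. This completes the proof of Theorem 3.

We close by comparing these results with earlier work. The rule (3) and the local bin size come from Refs. [1,2]. Aida's error law assigns a weighted squared error $V_{\bf p}/((2\pi)^DN)$ to each unit of volume, where $V_{\bf p}$ is the volume of momentum space. Equation (7) is a continuum version of this law that holds at every regular point of every source, with $V_{\bf p}/(2\pi)^D$ replaced by $v\,\xi^{-D}$. The bin size supplies the cutoff, so the squared fluctuation decays as $N^{\theta-1}$ rather than $N^{-1}$. At this order neither the counterterm nor the choice $\alpha=D$ is needed.

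The equivalence of on-line and batch learning is classical in regular parametric models [3]. Lee, Choi and Chae [8] extend it to posteriors of growing finite dimension, using mini-batches that grow with the dimension. On-line rates are also known for nonparametric least squares under global smoothness assumptions [9]. Theorem 2 concerns a nonlinear rule in infinite dimensions that takes one example at a time. Its proof applies to any deterministic sequence that satisfies (17).

The convergence rates we know for the batch estimate [5,10] and for log-density posteriors [11] assume a true log-density that is bounded and regular on the whole domain. Consistency of logistic Gaussian posteriors has been proved through Schwartz's condition that the source lie in the Kullback–Leibler support of the prior [12]. For our prior that condition fails whenever $\int f\log f=\infty$. This happens, for example, when Cauchy data are mapped to the unit interval by the normal distribution function. Theorem 1(c) covers such cases. By a change of variables, it applies to every density on $\mathbb R^D$, whatever its tails.

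Consistency for all sources is classical for kernel estimates, including recursive ones, which are linear in the data [13]. It also holds in the weak sense for tail-free priors, while priors in general can be inconsistent [14]. To our knowledge it had not been established for the three learners above.

The iteration in Lemmas 2 and 3 adapts the Caccioppoli and small-energy methods of elliptic regularity theory [15]. The additional points are that the data make the local energy coercive, and that the errors of the on-line rule enter (13) with a positive sign. These errors therefore preserve the coercivity that is then used to bound them.

Some questions remain open. Where the density vanishes, and on the singular part of $\mu$, we prove no pointwise statement. Dividing $Q_N$ by its total mass leaves Theorem 1 unchanged, but we prove Theorems 2 and 3 only for $Q_N$ as defined in (3). We have also not treated the constant-coefficient approximation of $G_N$, or adaptation to an unknown smoothness $\beta$.

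---

[1] W. Bialek, C. G. Callan and S. P. Strong, Phys. Rev. Lett. **77**, 4693 (1996).

[2] T. Aida, Phys. Rev. Lett. **83**, 3554 (1999), arXiv:cond-mat/9911474.

[3] M. Opper, Phys. Rev. Lett. **77**, 4671 (1996); S. Amari, Neural Comput. **10**, 251 (1998).

[4] T. Leonard, J. R. Stat. Soc. B **40**, 113 (1978); P. J. Lenk, J. Am. Stat. Assoc. **83**, 509 (1988).

[5] B. W. Silverman, Ann. Stat. **10**, 795 (1982).

[6] C. J. Stone, Ann. Stat. **8**, 1348 (1980).

[7] For facts 1–3, respectively: H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001); C. Borell, Ark. Mat. **12**, 239 (1974). For Gaussian series: M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Chaps. 2–3.

[8] J. Lee, J. Choi and M. Chae, *Online Bernstein–von Mises theorem*, arXiv:2504.05661.

[9] P. Tarrès and Y. Yao, IEEE Trans. Inf. Theory **60**, 5716 (2014); T. Zhang and N. Simon, arXiv:2104.00846.

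[10] D. D. Cox and F. O'Sullivan, Ann. Stat. **18**, 1676 (1990); C. Gu and C. Qiu, Ann. Stat. **21**, 217 (1993).

[11] A. W. van der Vaart and J. H. van Zanten, Ann. Stat. **36**, 1435 (2008); I. Castillo, Ann. Stat. **42**, 2058 (2014); Z. Naulet, arXiv:1805.05816.

[12] L. Schwartz, Z. Wahrsch. Verw. Gebiete **4**, 10 (1965); S. T. Tokdar and J. K. Ghosh, J. Stat. Plann. Inference **137**, 34 (2007); S. T. Tokdar, S. Jiang and E. L. Cunningham, arXiv:2211.09223.

[13] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View* (Wiley, 1985).

[14] D. A. Freedman, Ann. Math. Stat. **34**, 1386 (1963); P. Diaconis and D. Freedman, Ann. Stat. **14**, 1 (1986).

[15] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems* (Princeton University Press, 1983).
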